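# Learning Discontinuous Monotone Operators at the Lipschitz Rate: Minimax Risk, Entropy and a Polynomial-Time Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic regression estimates a bounded increasing function of one variable as fast as a Lipschitz function, although the target may jump. For vector-valued responses, the counterpart of an increasing function is a monotone operator, whose jumps can fill curved hypersurfaces. Treating such an operator as a function of bounded variation gives squared error $n^{-1/d}$, up to logarithms. We prove that the minimax squared error for bounded monotone operators on $[0,1]^d$ is of exact order $n^{-2/(d+2)}$, with no continuity assumption and no convex potential. More precisely, predicting to accuracy $a$ with error probability $\delta$ takes $\Theta(a^{-(d+2)}\delta^{-(d+1)/2})$ samples. One estimator, computed in $O_d(n^5)$ operations, attains this bound for all $a$ simultaneously. This determines the minimax $L^p$ risk for every finite $p$ other than the transition point $2(d+2)/(d+1)$, where a logarithmic gap remains. We also show that the $L^p$ bracketing entropy is of order $\delta^{-d}$ for $p<2d/(d-1)$ and polynomially larger above this threshold.

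## 1 Introduction

A map $A:\mathbb R^d\to\mathbb R^d$ is monotone if $\langle A(x)-A(x'),x-x'\rangle\ge0$ for all $x,x'$. Monotone maps are learned from data as regularizers in imaging [5, 18], as link functions and calibration maps in multiclass classification [3], and as gradient fields in economics [9]. In dimension one, learning such a map from noisy values is isotonic regression. There the $L^p$ error is of order $n^{-1/3}$ for $p<3$ [23], so discontinuities do not slow estimation down.

In higher dimensions, the neighboring classes behave differently. For coordinatewise increasing functions [11] and for functions of bounded variation [12, 19], the squared error is $n^{-1/d}$ up to logarithms. When $d\ge3$, this is polynomially slower than the Lipschitz rate $n^{-2/(d+2)}$. Monotone operators have bounded variation [1], and they include all small Lipschitz perturbations of the identity. Their rate therefore lies between these two, which leaves the question:

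$$\textbf{How many noisy samples does it take to learn a monotone operator that may jump?}$$

We answer it up to constant factors. The main step is to interpolate the graph of the operator between points with the same *output* level, instead of interpolating its values between fixed inputs. Monotonicity makes this interpolation accurate to second order on average. Each level set of each component can then be replaced locally by a half-space and learned by finitely many tests.

### 1.1 Related works

The papers [5, 18] study how to parametrize and train monotone operators. For gradients of convex functions, [9] studies PAC learnability, and Brenier isotonic regression [3] is a fitting method based on optimal transport. We know of no earlier determination of the minimax squared error for monotone operators when $d\ge3$.

The closest quantitative results concern entropy. Ancona, Cannarsa and Nguyen [2] bound the $L^1$ entropy of bounded monotone maps by $O(\delta^{-d})$, which gives only $O(\delta^{-2d})$ in $L^2$. For gradients of convex functions, Bronshtein's theorem [6] and the inequality $\|\nabla\varphi-\nabla\varphi'\|_2^2\lesssim\|\varphi-\varphi'\|_\infty$ of [8] give $L^2$ entropy $O(\delta^{-d})$. This yields the squared-error rate for that subclass by an exponential-time search. The argument needs a potential and is not sharp for $p>2$. Kur and Putterman [14] give a near-minimax estimator with running time $n^{O(d)}$ for the different problem in which the values of a convex function are observed.

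Several of our ingredients have precedents. Fixing one output coordinate is a partial inversion in the sense of Spingarn [20], and averaging inverse functions is one-dimensional displacement interpolation [17]. Inequality (4) below is an instance of the transportation formula of [7]. The estimator draws on piecewise affine boundary estimation [13], the reduction of regression to threshold classification [15], estimation by pairwise tests [4], and the comparison of scales in Lepski's method [16].

### 1.2 Contribution

1. **The minimax rate.** We determine the minimax probability of an error larger than $a$, up to constants, for all $n$ and all $a\le1/5$ (Theorems 1 and 2). The resulting $L^p$ rates are the same for monotone operators and for gradients of convex functions (Corollary 1).

2. **A polynomial-time estimator.** The estimator needs neither the design density nor the noise level, and the exponent in its running time bound does not depend on $d$. A convex program makes the output monotone without changing the rate (Corollary 2).

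3. **The entropy exponent in every $L^p$.** It equals $\max\{d,\,p(d-1)/2\}$ (Theorem 3). Below the transition, and in particular in $L^2$, the bounds match up to constants.

### 1.3 Notation

Throughout, $d\ge2$ and $\Omega=[0,1]^d$. Points are written $x=(t,z)$ with $t\in\mathbb R$ and $z\in\mathbb R^{d-1}$. The maximum norm of a vector is $|\cdot|$, the Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. Positive constants $c,C$ depend only on $d$, on the parameter $b$ below, and on $p$ where it occurs. We set

$$\varepsilon=n^{-1/(d+2)},\qquad q=\frac{2(d+2)}{d+1}.$$

## 2 Obstructions to Learning Monotone Operators

This section fixes the model, gives two examples of what can go wrong, and states the lower bound.

### 2.1 Regression model

**Definition 1 (Monotone operators).** Let $\mathcal M$ be the set of Borel maps $A:\Omega\to[-1,1]^d$ such that $\langle A(x)-A(x'),x-x'\rangle\ge0$ for all $x,x'\in\Omega$. Let $\mathcal G\subset\mathcal M$ consist of those maps that are selections of the subdifferential of a convex function.

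**Definition 2 (Observations).** Fix $b\ge3d$. The data are $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with

$$Y=A(X)+\xi,\qquad \mathbb E[\xi\mid X]=0,\qquad \mathbb E[|\xi|^4\mid X]\le b .$$

The law $P$ of $X$ has an unknown density on $\Omega$ with values in $[1/b,b]$. In risk bounds, $X$ is independent of the data, and probabilities are taken over both.

### 2.2 Singular designs and dyadic partitions

Some restriction on $P$ is necessary.

**Example 1.** Let $P$ be uniform on the boundary of a ball inside $\Omega$, and let $\varphi$ be the distance to the ball. At a boundary point, $\partial\varphi$ is the segment from $0$ to the outer unit normal. Hence $\|A\|$ can be any Borel function into $[0,1]$ on the support of $P$, even for $A\in\mathcal G$, and no uniform rate exists.

For the uniform design, averaging over cubes is insufficient, even if the cubes are chosen with knowledge of the target.

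**Example 2.** Let $A(x)=(e_1-e_2)\mathbf 1\{x_1>x_2\}$, which belongs to $\mathcal G$. If $B$ is constant on each piece of a partition of $\Omega$ into $N$ dyadic cubes, then

$$\|A-B\|_2^2\ge \tfrac14N^{-1/(d-1)}.$$

Appendix A.1 verifies this. Balancing this bias against a variance of order $N/n$ gives $n^{-1/d}$.

### 2.3 Minimax lower bound

**Theorem 1.** Let $P$ be uniform, and let $\xi$ be standard Gaussian and independent of $X$. For every $n$, every $a\in(0,1/5]$ and every estimator $\widehat A$,

$$\sup_{A\in\mathcal G}\ \mathbb P\big(|\widehat A(X)-A(X)|>a\big)\ \ge\ c\min\{1,(\varepsilon/a)^q\}.$$

The hard instances have about $1/a$ jumps of height about $a$, and the jump surfaces are perturbed locally. The construction is in Appendix A.2.

## 3 Estimation of Monotone Operators

We now match Theorem 1 on the whole of $\mathcal M$. The components of $A$ are treated in the same way, after permuting the input and output coordinates together. We therefore describe the construction for $f=A_1$, which is nondecreasing in $t$.

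### 3.1 Affine level sets

**Definition 3 (Cells, windows and half-spaces).** Let $h=1/m$ with $m\in\mathbb N$. Divide $[0,1]^{d-1}$ into $m^{d-1}$ *cells* $D=z_D+[0,h]^{d-1}$. Let $\sigma_D$ be the simplex with vertices

$$v_0=z_D-h(1,\dots,1),\qquad v_j=v_0+3dh\,e_j\quad(1\le j\le d-1).$$

It contains $z_D+[-h,2h]^{d-1}$. The *core* and the *window* of $D$ are

$$K_D=[0,1]\times D,\qquad W_D=([0,1]\times\sigma_D)\cap\Omega .$$

Let $\mathcal L_D$ be the set of affine functions on $\sigma_D$ whose vertex values lie in $\{0,h^2,2h^2,\dots,1\}$. Let $\mathcal H_D$ be the family of sets $\{(t,z)\in W_D:t>\ell(z)\}$ with $\ell\in\mathcal L_D$.

The following proposition is the geometric basis of all our upper bounds.

**Proposition 1.** For every $A\in\mathcal M$ and $h=1/m$ there are $\ell_{D,s}\in\mathcal L_D$, $s\in\mathbb R$, with the following properties. They are nondecreasing in $s$, equal to $0$ for $s<-1$, and equal to $1$ for $s\ge1$. The nonnegative numbers

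$$\eta_D(s)=\sup_{(t,z)\in W_D}\big(\ell_{D,s}(z)-t\big)\big(f(t,z)-s\big)$$

vanish for $|s|>1$ and satisfy

$$h^{d-1}\sum_D\eta_D(s)\le Ch^2\qquad\text{for every }s.\tag{1}$$

Thus a point can lie on the wrong side of the hyperplane $t=\ell_{D,s}(z)$ only if it is close to the hyperplane or its value is close to $s$. The product of the two distances is $O(h^2)$ on average over the cells. Appendix A.3 contains the proof.

Write $H_{D,s}=\{(t,z)\in W_D:t>\ell_{D,s}(z)\}$. For $x\in W_D$, define the weighted classification error

$$e_{D,s}(x)=(f(x)-s)_+\mathbf 1\{x\notin H_{D,s}\}+(s-f(x))_+\mathbf 1\{x\in H_{D,s}\}.$$

**Proposition 2.** These errors satisfy

$$\sum_D\int_{\mathbb R}\int_{W_D}e_{D,s}(x)\,dx\,ds\le Ch^2 .$$

Integrating the bound of Proposition 1 at each level separately would lose a logarithm. Appendix A.4 avoids the loss by using the nesting of the levels.

### 3.2 The estimator

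Let $y_i$ be the first coordinate of $Y_i$, and let $\mathcal A=\{1,\frac12,\frac14,\dots\}\cap[\varepsilon,1]$.

**Definition 4 (Estimator at accuracy $a$).** For $a\in\mathcal A$, put

$$h=1/\lceil(na)^{1/(d+1)}\rceil,\qquad \mathcal S_a=a\mathbb Z\cap(-1,1].$$

For a cell $D$, a level $s\in\mathcal S_a$ and $H\in\mathcal H_D$, let $\Phi_{D,s}(H)$ be the largest of $0$ and the sums

$$\sum_{X_i\in H'\setminus H}(y_i-s-2a),\qquad \sum_{X_i\in H\setminus H'}(s-2a-y_i),\qquad H'\in\mathcal H_D .$$

A sum is included only if its set, $H'\setminus H$ or $H\setminus H'$, meets the core $K_D$. Let $\widehat H_{D,s}$ minimize $\Phi_{D,s}$ over $\mathcal H_D$, and set

$$\widehat f_a(x)=-1+a\,\#\{s\in\mathcal S_a:x\in\widehat H_{D,s}\},\qquad x\in K_D .$$

Ties, and points shared by several cores, are resolved by a fixed rule.

**Definition 5 (Final estimator).** Start from $\widehat f_a(x)$ for the smallest $a\in\mathcal A$. Go through the other $a\in\mathcal A$ in increasing order, each time projecting the current value onto $[\widehat f_a(x)-6a,\widehat f_a(x)+6a]$. The result is $\widehat f(x)\in[-1,1]$. Doing this for every component defines $\widehat A$.

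### 3.3 Estimation result

**Theorem 2.** In the model of Definition 2, for every $A\in\mathcal M$, $n\ge1$ and $a>0$,

$$\mathbb P\big(|\widehat A(X)-A(X)|>a\big)\ \le\ C(\varepsilon/a)^q=C\big(na^{d+2}\big)^{-2/(d+1)} .$$

The estimator is computed in at most $Cn^5$ arithmetic operations and evaluated at a point in at most $Cn^{1/(d+2)}$.

The proof, in Appendix A.5, compares $\widehat H_{D,s}$ with the half-spaces of Proposition 1 at three nearby levels. Together with Theorem 1, it gives the following rates (Appendix A.6).

**Corollary 1.** Let $1\le p<\infty$ and $n\ge2$. For both $\mathcal M$ and $\mathcal G$, with the supremum taken over the class and over the distributions of Definition 2,

$$\inf_{\widehat A}\sup\ \mathbb E|\widehat A(X)-A(X)|^p\ \asymp\ \begin{cases}n^{-p/(d+2)},&p<q,\\ n^{-2/(d+1)},&p>q.\end{cases}$$

At $p=q$ the risk lies between $cn^{-2/(d+1)}$ and $Cn^{-2/(d+1)}\log n$. For $a\le1/5$ and $\delta\le c$, the least sample size that allows $\sup\mathbb P(|\widehat A(X)-A(X)|>a)\le\delta$ is of order

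$$a^{-(d+2)}\,\delta^{-(d+1)/2}.$$

Since $q>2$, the minimax squared error is $n^{-2/(d+2)}$ in every dimension. Putting $d=1$ in the formula for $q$ recovers the threshold $p=3$ of isotonic regression.

**Remark 1.** The upper bounds extend to any full-dimensional polytope, such as the probability simplex in its affine hull, with constants depending on the polytope. Indeed, triangulate it. In a simplex, the points with barycentric coordinate $\theta_0\ge1/(d+1)$ are covered by grid boxes of side $1/(d(d+1))$ in the coordinates $\theta_1,\dots,\theta_d$, and these boxes lie in the simplex. So finitely many parallelepipeds $x_0+M\Omega$ inside the polytope cover it. On each, apply Theorem 2 to a multiple of the monotone map $M^\top A(x_0+M\,\cdot)$, conditionally on the binomial number of observations there.

### 3.4 Entropy and monotone estimators

Let $N(\delta,\mathcal F,L^p)$ denote the covering number. Let $N_{[\,]}(\delta,\mathcal F,L^p)$ be the least number of coordinatewise brackets $[A^-,A^+]$ with $\|A^+-A^-\|_p\le\delta$ that cover $\mathcal F$.

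**Theorem 3.** Let $1\le p<\infty$ and $r=\max\{d,\,p(d-1)/2\}$. For all $\delta\le c$,

$$c\,\delta^{-r}\le\log N(\delta,\mathcal G,L^p)\le\log N_{[\,]}(\delta,\mathcal M,L^p)\le\begin{cases}C\delta^{-d},&p<\frac{2d}{d-1},\\[1mm] C\delta^{-r}\log^{(d+3)/2}(1/\delta),&p\ge\frac{2d}{d-1}.\end{cases}$$

The upper bound comes from encoding the hyperplanes of Proposition 1; see Appendix A.7.

The map $\widehat A$ need not be monotone. To correct this, draw $N=n^2$ independent uniform points $U_i\in\Omega$ and solve the convex program

$$\min_{w_i\in[-1,1]^d}\ \sum_{i=1}^N|w_i-\widehat A(U_i)|^p\quad\text{subject to}\quad\langle w_i-w_j,U_i-U_j\rangle\ge0\ \text{ for all }i,j.\tag{2}$$

**Corollary 2.** There exists $\widetilde A\in\mathcal M$ with $\widetilde A(U_i)=w_i$ for all $i$, and every such estimator satisfies the $L^p$ upper bound of Corollary 1.

If $A\in\mathcal G$, the same bound holds with the constraints $\varphi_j\ge\varphi_i+\langle w_i,U_j-U_i\rangle$ in additional real variables $\varphi_i$. One can then take $\widetilde A\in\mathcal G$ to be a subgradient of $\max_i(\varphi_i+\langle w_i,\cdot-U_i\rangle)$.

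This is proved in Appendix A.8.

## 4 Conclusion

Bounded monotone operators can be learned in polynomial time with the same squared-error rate as Lipschitz maps. Their discontinuities change the exponent of the $L^p$ risk only when $p>2(d+2)/(d+1)$. The following points remain open.

(a) Logarithmic gaps remain in the risk at the single exponent $p=q$, and in the entropy for $p\ge2d/(d-1)$.

(b) We do not track how the constants depend on $d$, and we have not optimized the running time.

(c) Example 1 rules out arbitrary designs, but we do not know whether Theorem 2 needs the lower bound on the density.

## A Proofs

### A.1 Proof of Example 2

Consider the cubes whose first two coordinate intervals coincide, and let $r_i$ be their side lengths. They tile the section $\{x_1=x_2\}$ of $\Omega$, so $\sum_i r_i^{d-1}=1$. The hyperplane cuts each of them in half, so each contributes at least $r_i^d/4$ to the squared error. Hölder's inequality gives $\sum_i r_i^d\ge N^{-1/(d-1)}$. ∎

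### A.2 Proof of Theorem 1

**Step 1: A family of convex gradients.** Let $L\ge2$ be even and let $m\ge L$. Put $\alpha=1/L$ and $h=1/m$. Fix a nonzero $\psi\in C_c^\infty((0,1)^{d-1})$ with

$$0\le\psi\le\tfrac14,\qquad\|\nabla\psi\|\le\tfrac12,\qquad\nabla^2\psi\succeq-\tfrac12I,$$

and put $\kappa=\int\psi\in(0,\frac14]$. Take one bit $\omega_{k,D}$ for each odd $k\in\{1,\dots,L-1\}$ and each cell $D$. Set $\chi_k=0$ for even $k$, and for odd $k$ set

$$\chi_k(z)=\sum_D\omega_{k,D}\,h^2\psi\big((z-z_D)/h\big).$$

Define

$$\varphi_\omega(t,z)=\max_{0\le k\le L}\Big\{k\alpha t-\tfrac12k^2\alpha^2+\tfrac14\|z\|^2+\chi_k(z)\Big\}.$$

Each piece is convex, with gradient $(k\alpha,\ z/2+\nabla\chi_k)\in[-1,1]^d$. Let $A_\omega\in\mathcal G$ be the gradient of the maximal piece of smallest index.

Piece $k$ exceeds piece $k-1$ exactly when

$$t>t_k(z):=(k-\tfrac12)\alpha-\big(\chi_k(z)-\chi_{k-1}(z)\big)/\alpha .$$

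Since $h\le\alpha$, we have $|t_k-(k-\frac12)\alpha|\le\alpha/4$. Thus the $t_k$ increase with $k$, and piece $k$ is maximal between $t_k$ and $t_{k+1}$.

It follows that flipping $\omega_{k,D}$ changes $A_\omega$ only in the box $((k-1)\alpha,(k+1)\alpha)\times D$. There the last $d-1$ components change by at most $h/2$ in Euclidean norm. Up to a null set, the first component changes only on

$$S_{k,D}=\Big\{(t,z):z\in D,\ \ 0<|t-k\alpha|-\tfrac\alpha2<\tfrac{h^2}{\alpha}\psi\big((z-z_D)/h\big)\Big\},$$

where it changes by $\alpha$. These sets are disjoint. Each has volume $2\kappa h^{d+1}/\alpha$, so their union has volume $\kappa h^2/\alpha^2$. If $\omega$ and $\omega'$ differ in one bit, then

$$\int_\Omega\|A_\omega-A_{\omega'}\|^2\le2\kappa\alpha h^{d+1}+\tfrac12\alpha h^{d+1}\le\alpha h^{d+1}.\tag{3}$$

**Step 2: Assouad's argument.** Let $L$ be the largest even integer below $1/(2a)$, so that $2a<\alpha\le4a$. Let $m=\max\{L,\lceil(n\alpha)^{1/(d+1)}\rceil\}$. By (3), the laws of the data under neighboring $\omega,\omega'$ have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

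Suppose the differing bit is $\omega_{k,D}$ and $x\in S_{k,D}$. No vector is within $a$ of both $A_\omega(x)$ and $A_{\omega'}(x)$. The two probabilities of an error larger than $a$ at $x$ therefore sum to at least $1/2$. Averaging over $\omega$ and integrating over $x$ gives

$$\sup_\omega\mathbb P\big(|\widehat A(X)-A_\omega(X)|>a\big)\ge\frac{\kappa h^2}{4\alpha^2}\ge c\min\big\{1,(na^{d+2})^{-2/(d+1)}\big\}.\qquad∎$$

### A.3 Proof of Proposition 1

A set of pairs is monotone if $\langle y-y',x-x'\rangle\ge0$ for any two of its elements $(x,y),(x',y')$. We use the Debrunner–Flor theorem [10]: if $K\subset\mathbb R^d$ is nonempty, compact and convex, and $\Gamma\subset\mathbb R^d\times K$ is monotone, then for every $x\in\mathbb R^d$ there is $y\in K$ such that $\Gamma\cup\{(x,y)\}$ is monotone.

**Step 1: Completing the graph.** Let $\Gamma$ be maximal among the monotone subsets of $([0,1]\times\mathbb R^{d-1})\times[-1,1]^d$ that contain the graph of $A$. Taking the closure, or the convex hull of each section $\Gamma(x)$, preserves monotonicity. Hence $\Gamma$ is closed and has convex sections. All sections are nonempty by the theorem just quoted.

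Form $\Gamma'$ by replacing $\Gamma(x)$ with $\Gamma(x)-\mathbb R_+e_1$ when $t=0$, and with $\Gamma(x)+\mathbb R_+e_1$ when $t=1$. The added vectors are outer normals of the strip, so $\Gamma'$ is monotone.

For $v\in h\mathbb Z^{d-1}$, let $f_v(t)$ be the smallest first coordinate of a point of $\Gamma(t,v)$. This is a nondecreasing function of $t$. Put

$$\gamma_v(s)=\sup\big(\{0\}\cup\{t\in[0,1]:f_v(t)\le s\}\big).$$

Then $\gamma_v$ is nondecreasing, equals $0$ for $s<-1$, and equals $1$ for $s\ge1$.

Fix $s$ and write $\gamma_v=\gamma_v(s)$. The convex set $\Gamma'(\gamma_v,v)$ contains a point with first coordinate at most $s$. If $\gamma_v>0$, this follows from closedness by letting $t\uparrow\gamma_v$. If $\gamma_v=0$, it follows from the added ray. In the same way, the set contains a point with first coordinate at least $s$. So we can choose $w_v\in[-1,1]^{d-1}$ with

$$\big((\gamma_v,v),(s,w_v)\big)\in\Gamma' .$$

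All these points have the same first output coordinate. Monotonicity therefore gives $\langle v-v',w_v-w_{v'}\rangle\ge0$ for all lattice points $v,v'$.

**Step 2: Interpolation.** Let $x=(t,z)\in W_D$, and write $A(x)=(f(x),B)$ and $z=\sum_j\theta_jv_j$ in barycentric coordinates. For each vertex,

$$(\gamma_{v_j}-t)(f(x)-s)\le\langle v_j-z,\ w_{v_j}-B\rangle .$$

Multiply by $\theta_j$ and sum. The vector $B$ drops out because $\sum_j\theta_j(v_j-z)=0$, and we obtain

$$\Big(\sum_j\theta_j\gamma_{v_j}-t\Big)(f(x)-s)\le\sum_{j<k}\theta_j\theta_k\langle v_j-v_k,\ w_{v_j}-w_{v_k}\rangle .\tag{4}$$

Let $\ell_{D,s}\in\mathcal L_D$ have vertex values $h^2\lfloor\gamma_{v_j}(s)/h^2\rfloor$. It has the stated monotonicity and extreme values, which imply $\eta_D(s)=0$ for $|s|>1$. Taking $t=\ell_{D,s}(z)$ shows that $\eta_D(s)\ge0$. For $|s|\le1$, inequality (4) and the nonnegativity of its terms give

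$$\eta_D(s)\le2h^2+\sum_{j<k}\langle v_j-v_k,\ w_{v_j}-w_{v_k}\rangle .$$

**Step 3: Telescoping.** Fix $j<k$. The lattice vector $u=v_j-v_k$ does not depend on $D$ and has length at most $Ch$. As $D$ varies, $v_k$ runs through a cubic grid $V$ of $m^{d-1}$ points. Hence

$$\sum_D\langle u,w_{v_j}-w_{v_k}\rangle=\sum_{v\in V+u}\langle u,w_v\rangle-\sum_{v\in V}\langle u,w_v\rangle .$$

The symmetric difference of $V+u$ and $V$ has at most $Cm^{d-2}$ points, and each term has absolute value at most $Ch$. So $\sum_D\eta_D(s)\le Ch^{3-d}$, which is (1). ∎

### A.4 Proof of Proposition 2

Fix $D$ and $z\in\sigma_D\cap[0,1]^{d-1}$, and omit both from the notation. The function $\eta$ is Borel, because it is convex on each of the finitely many intervals on which $s\mapsto\ell_{D,s}$ is constant.

For $t\in(0,1]$, let $g(t)=\sup\{s:\ell_s<t\}\in[-1,1]$. This function is nondecreasing. The point $(t,z)$ lies in $H_s$ for $s<g(t)$ and outside $H_s$ for $s>g(t)$. Therefore

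$$\int_{\mathbb R}e_s(t)\,ds=\tfrac12\Delta(t)^2,\qquad\Delta=f-g .$$

Let $E_s$ be the set of $t$ such that $\Delta(t)>0$ and $s$ lies in the middle third of $[g(t),f(t)]$. If $t<t'$ both belong to $E_s$, then monotonicity of $f$ and $g$ gives

$$\tfrac13\Delta(t)\le f(t)-s\le f(t')-s\le\tfrac23\Delta(t'),$$

$$\tfrac13\Delta(t')\le s-g(t')\le s-g(t)\le\tfrac23\Delta(t).$$

So if $E_s$ is nonempty, there is $\mu>0$ with $\mu\le\Delta\le2\mu$ on $E_s$.

For $t\in E_s$ we have $s>g(t)$, hence $t\le\ell_s$. By the definition of $\eta$, we also have $(\ell_s-t)\mu/3\le\eta(s)$. Thus $E_s$ has length at most $3\eta(s)/\mu$, and $\int_{E_s}\Delta\le6\eta(s)$. By Fubini's theorem,

$$\int_0^1\Delta_+^2\,dt=3\int_{\mathbb R}\int_{E_s}\Delta\,dt\,ds\le18\int_{-1}^1\eta(s)\,ds .$$

For the negative part, exchange $f$ and $g$ in the definition of $E_s$. Then $t>\ell_s$ on $E_s$, and $(t-\ell_s)(s-f(t))\le\eta(s)$ gives the same bound.

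Finally, integrate over $z$, which ranges over a set of volume at most $Ch^{d-1}$. Summing over $D$ and using (1) completes the proof. ∎

### A.5 Proof of Theorem 2

In this proof $\xi_i$ denotes the first coordinate of the noise. Fix $a\in\mathcal A$. Since $na\ge1$, we have $h^{d+1}\asymp1/(na)$.

For $H_0\in\mathcal H_D$, let $\mathcal T(H_0)$ consist of $\emptyset$ and of those sets $H\setminus H_0$ and $H_0\setminus H$, with $H\in\mathcal H_D$, that meet $K_D$. Define

$$Z(H_0)=\max_{G\in\mathcal T(H_0)}\ \max_\pm\Big\{\sum_{X_i\in G}(\pm\xi_i-a)+\frac a2\,nP(G)\Big\}\ge0,\qquad\zeta_D=\max_{H_0\in\mathcal H_D}\mathbb EZ(H_0).$$

**Lemma 1.** $\sum_D\zeta_D\le Ch^{1-d}/a$.

*Proof.* Put

$$V(G)=\Big|\sum_{X_i\in G}\xi_i\Big|+\big|\#\{i:X_i\in G\}-nP(G)\big|.$$

Since $a\le1$, we have $Z(H_0)\le\max_G\{V(G)-\frac a2nP(G)\}$.

We use the following maximal inequality [22, Theorems 2.6.7 and 2.14.1]. For a finite VC-subgraph class of functions $g$ with envelope $F$, and independent identically distributed $T_i$,

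$$\mathbb E\max_g\Big|\sum_i\big(g(T_i)-\mathbb Eg(T_i)\big)\Big|^4\le C\,\mathbb E\Big(\sum_iF(T_i)^2\Big)^2,$$

where $C$ depends only on the VC index.

Each $G$ is the intersection of $W_D$ with two half-spaces. So the classes $\{\mathbf 1_G(x)\}$ and $\{\xi\mathbf 1_G(x)\}$ have VC index bounded in terms of $d$ [22, Lemma 2.6.18]. For a fixed Borel set $S$, the envelope $(1+|\xi|)\mathbf 1_S(x)$ gives

$$\mathbb E\max_{G\in\mathcal T(H_0),\,G\subset S}V(G)^4\le C\big(1+nP(S)\big)^2.\tag{5}$$

*Boundary cells.* At most $Ch^{2-d}$ cells have $\sigma_D\not\subset[0,1]^{d-1}$. For these, (5) with $S=W_D$ and the relation $nh^{d-1}\asymp1/(ah^2)$ give $\zeta_D\le C/(ah)$. Their total contribution is at most $Ch^{1-d}/a$.

*Interior cells.* Now let $\sigma_D\subset[0,1]^{d-1}$, and let $\ell_0$ define $H_0$. A nonempty $G\in\mathcal T(H_0)$ is a region adjacent to the graph of $\ell_0$, of thickness $u_+(z)$. Here $u$ is affine, and $u(z_0)>0$ for some $z_0\in D$.

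We have $\max_{\sigma_D}u\le u(z_0)+Ch\|\nabla u\|$. Consider the ball of radius $h/4$ whose center is at distance $h/2$ from $z_0$ in the direction of $\nabla u$, or in any direction if $\nabla u=0$. It lies in $\sigma_D$, and on it $u\ge u(z_0)+h\|\nabla u\|/4$. Consequently

$$P(G)\ge b^{-1}\int_{\sigma_D}u_+\ge c\,h^{d-1}\max_{\sigma_D}u .$$

Thus all $G$ with $P(G)\le\rho$ lie in the single band $\{x\in W_D:|t-\ell_0(z)|\le C\rho h^{1-d}\}$, whose probability is at most $C\rho$.

For $k\ge0$, let $V_k=\max\{V(G):nP(G)\le2^k/a^2\}$. By (5), $\mathbb EV_k^4\le C4^k/a^4$. Splitting according to the size of $P(G)$, and using $(v-\lambda)_+\le v^4/\lambda^3$ for $v\ge0$ and $\lambda>0$, we get

$$\mathbb EZ(H_0)\le\mathbb EV_0+\sum_{k\ge1}\mathbb E\Big(V_k-\frac{2^k}{4a}\Big)_+\le\frac Ca+\frac Ca\sum_{k\ge1}2^{-k}.$$

There are at most $h^{1-d}$ interior cells, so the lemma follows. ∎

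**Step 1: One cell and one level.** Fix $D$ and $s\in\mathcal S_a$. Write $\widehat H=\widehat H_{D,s}$, $\Phi=\Phi_{D,s}$, $H_r=H_{D,r}$ and $e_r=e_{D,r}$. Put

$$E(r)=\int_{W_D}e_r\,dP,\qquad\widehat E(r)=\sum_{X_i\in W_D}e_r(X_i),\qquad I_{D,s}=\int_{s-4a}^{s+4a}E(r)\,dr .$$

Choose nonrandom levels

$$r_-\in[s-4a,s-3a],\qquad r_0\in[s,s+a],\qquad r_+\in[s+3a,s+4a]$$

at each of which $E(r)\le I_{D,s}/a$.

Outside $H_{r_0}$ we have $f\le s+a+e_{r_0}$, and inside it $f\ge s-e_{r_0}$. So each sum in $\Phi(H_{r_0})$ is at most $\sum_{X_i\in G}(\pm\xi_i-a)+\widehat E(r_0)$ for some $G\in\mathcal T(H_{r_0})$ and some sign. Since $\widehat H$ is a minimizer,

$$\Phi(\widehat H)\le Z(H_{r_0})+\widehat E(r_0).\tag{6}$$

Let $G=H_{r_+}\setminus\widehat H$. On $G$ we have $f\ge s+3a-e_{r_+}$. If $G$ meets $K_D$, it is one of the sets tested in $\Phi(\widehat H)$, and it belongs to $\mathcal T(H_{r_+})$. In that case

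$$\Phi(\widehat H)\ge\sum_{X_i\in G}(\xi_i+a)-\widehat E(r_+)\ge\frac a2\,nP(G)-Z(H_{r_+})-\widehat E(r_+).\tag{7}$$

Otherwise $P(G\cap K_D)=0$. Combining (6) and (7) and taking expectations,

$$\mathbb EP(G\cap K_D)\le\frac{4\zeta_D}{an}+\frac{4I_{D,s}}{a^2}.$$

A point of $K_D\setminus\widehat H$ with $f>s+5a$ either lies in $G$ or satisfies $e_{r_+}>a$. By Markov's inequality, the latter set has probability at most $I_{D,s}/a^2$.

The opposite error is handled with $G=\widehat H\setminus H_{r_-}$. On this set, $s-2a-y_i\ge a-\xi_i-e_{r_-}(X_i)$, so the analogue of (7) holds with $r_-$ and $-\xi_i$. A point of $K_D\cap\widehat H$ with $f<s-5a$ lies in this $G$ or satisfies $e_{r_-}>a$.

Call $x\in K_D$ *bad at level $s$* if $f(x)>s+5a$ and $x\notin\widehat H$, or if $f(x)<s-5a$ and $x\in\widehat H$. We have shown that

$$\mathbb P\big(X\in K_D\text{ and }X\text{ is bad at level }s\big)\le\frac{8\zeta_D}{an}+\frac{10I_{D,s}}{a^2}.$$

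**Step 2: One accuracy.** If $x$ is bad at no level, the count defining $\widehat f_a(x)$ lies between $(f(x)+1)/a-6$ and $(f(x)+1)/a+5$. Hence $|\widehat f_a(x)-f(x)|\le6a$.

There are $2/a$ levels, and each $r$ belongs to at most nine of the intervals $[s-4a,s+4a]$. Lemma 1 and Proposition 2 give

$$\mathbb P\big(|\widehat f_a(X)-f(X)|>6a\big)\le C\Big(\frac{h^{1-d}}{na^3}+\frac{h^2}{a^2}\Big)\le C(\varepsilon/a)^q.\tag{8}$$

**Step 3: All accuracies.** Suppose that $|\widehat f_{a'}(x)-f(x)|\le6a'$ for all $a'\in\mathcal A$ with $a'\ge a$. After stage $a$ of Definition 5, the current value is within $12a$ of $f(x)$. Every later projection is onto an interval containing $f(x)$, so it cannot increase the error. Summing (8) over $a'\ge a$ yields

$$\mathbb P\big(|\widehat f(X)-f(X)|>12a\big)\le C(\varepsilon/a)^q\qquad(a\in\mathcal A).$$

This implies the claimed bound for every threshold in $[24\varepsilon,2]$. For smaller thresholds it holds after increasing $C$, and errors above $2$ do not occur. A union bound over the $d$ components gives the result for $\widehat A$.

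**Step 4: Running time.** For each $a$ we have $\#\mathcal H_D\le(h^{-2}+1)^d\le Cn^{2d/(d+1)}$. Whether a difference of two members meets the core is checked at the corners of $D$.

Each observation lies in at most $C$ windows. The counts and response sums for all pairs in all cells therefore take $Cn^{1+4d/(d+1)}$ operations. There are at most $Ch^{1-d}/a\le Cn$ pairs $(D,s)$, so the minimizations have the same total cost. Since $\#\mathcal A\le C\log(2n)$ and $4d/(d+1)<4$, the whole computation takes at most $Cn^5$ operations.

Evaluation at a point takes $C\sum_{a\in\mathcal A}1/a\le C/\varepsilon$ operations. ∎

### A.6 Proof of Corollary 1

Theorem 2 gives

$$\mathbb E|\widehat A(X)-A(X)|^p\le\varepsilon^p+C\varepsilon^q\int_\varepsilon^2a^{p-1-q}\,da .$$

Since $\varepsilon^q=n^{-2/(d+1)}$, the three upper bounds follow. Theorem 1 with $a=\varepsilon/5$ and with $a=1/5$ gives the lower bounds $c\varepsilon^p$ and $c\varepsilon^q$. Its Gaussian noise is allowed by Definition 2 because $\mathbb E|\xi|^4\le3d$. The sample complexity follows by solving the bounds of the two theorems for $n$. ∎

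### A.7 Proof of Theorem 3

**Lemma 2.** Let $a\in\{1,\frac12,\frac14,\dots\}$ and $0<h\le a$. The first components of the maps in $\mathcal M$ can be covered by at most

$$\exp\big(Ca^{-1}h^{1-d}\log(ea/h)\big)$$

Borel brackets $[f^-,f^+]$, with values in $[-1,1]$, such that $\operatorname{vol}\{f^+-f^->3a\}\le Ch^2/a^2$.

*Proof.* Decreasing $h$ by a factor of at most two, assume that $1/h$ is an integer. Put $\tau=h^2/a$, and use the $J=2/a+2$ levels $s\in a\mathbb Z\cap[-1-a,1]$. Encode $A$ by the integers

$$\lfloor\ell_{D,s}(v_j)/\tau\rfloor\qquad\text{and}\qquad k_{D,s}=\lceil\eta_D(s)/h^2\rceil .$$

For fixed $D$ and $j$, the integers of the first kind form a nondecreasing sequence of length $J$ in $[0,1/\tau]$. The number of such sequences is

$$\binom{J+\lfloor1/\tau\rfloor}{J}\le\big(e(1+a^2/h^2)\big)^J.$$

For fixed $s$, (1) gives $\sum_Dk_{D,s}\le Ch^{1-d}$, which leaves at most $\exp(Ch^{1-d})$ choices for the integers of the second kind. This bounds the number of codes as claimed.

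Let $\widetilde\ell_{D,s}$ be the affine function with vertex values $\tau\lfloor\ell_{D,s}(v_j)/\tau\rfloor$. It is within $\tau$ of $\ell_{D,s}$ on $\sigma_D$. The code determines the exceptional set

$$\bigcup_{D,s}\big\{(t,z)\in K_D:|t-\widetilde\ell_{D,s}(z)|\le(k_{D,s}+1)\tau\big\},$$

whose volume is at most $CJ\tau\le Ch^2/a^2$. On this set, use the bracket $[-1,1]$.

Let $x\in K_D$ be outside the exceptional set. If $t>\widetilde\ell_{D,s}(z)$, then $t-\ell_{D,s}(z)>k_{D,s}\tau\ge\eta_D(s)/a$, so $f(x)\ge s-a$. Similarly, $t<\widetilde\ell_{D,s}(z)$ implies $f(x)\le s+a$.

The first case holds at the lowest level and the second at the highest. The code and $x$ therefore determine a level $s$ such that the first case holds at $s$ and the second at $s+a$. Then $f(x)\in[s-a,s+2a]\cap[-1,1]$, and we use this interval as the bracket at $x$. ∎

**Upper bounds.** Let $\nu>0$. For every dyadic $a\in[\delta,1]$, apply Lemma 2 with $h_a=\delta(\delta/a)^\nu$, and intersect the resulting brackets. The width $w$ of a nonempty intersection satisfies

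$$\int w^p\le C\delta^p+C\sum_aa^{p-2}h_a^2\le C\delta^p\Big(1+\sum_a(a/\delta)^{p-2-2\nu}\Big).$$

The logarithm of the number of intersections is at most

$$C\delta^{-d}\sum_a(a/\delta)^{\nu(d-1)-1}\log(ea/\delta).$$

If $p<2d/(d-1)$, choose $\nu>0$ with $(p-2)/2<\nu<1/(d-1)$. Both sums are then bounded, so we obtain width $C\delta$ with entropy $C\delta^{-d}$.

Otherwise choose $\nu=(p-2)/2$. This gives width $C\delta\log^{1/p}(1/\delta)$ with entropy $C\delta^{-p(d-1)/2}\log^2(1/\delta)$.

Rescaling $\delta$ and taking products over the $d$ components proves the upper bounds.

**Lower bounds.** The family of Appendix A.2 has $Q=Lm^{d-1}/2$ bits. For $Q\ge8$, the Varshamov–Gilbert bound [21, Lemma 2.9] provides at least $2^{Q/8}$ words at pairwise Hamming distance at least $Q/8$. For two distinct such words,

$$\|A_\omega-A_{\omega'}\|_p^p\ge\kappa\,\alpha^{p-2}h^2/8 .$$

Choose $h=\alpha\asymp\delta$, with constants large enough that the distances exceed $2\delta$. This gives entropy at least $c\delta^{-d}$. The choice $\alpha=1/2$ and $h\asymp\delta^{p/2}$ gives $c\delta^{-p(d-1)/2}$. The middle inequality of the theorem holds because each bracket lies in a ball of radius $\delta$. ∎

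### A.8 Proof of Corollary 2

Complete the monotone set $\{(U_i,w_i)\}$ to a set $\Gamma$ as in Step 1 of Appendix A.3. It is closed and has nonempty compact sections, so it has a Borel selection. Changing that selection to $w_i$ at each $U_i$ gives a map $\widetilde A\in\mathcal M$.

Let $P_N$ be the empirical measure of the $U_i$. The values $A(U_i)$ are feasible for (2), and also for the modified program when $A\in\mathcal G$. By optimality and Minkowski's inequality,

$$P_N|\widetilde A-A|^p\le2^pP_N|\widehat A-A|^p.\tag{9}$$

Put $\delta=n^{-2/(d+1)}$. By Theorem 3, $\mathcal M$ is covered by $\exp(C\delta^{-d})$ brackets of $L^1$ width at most $\delta$, which we may take to have values in $[-1,1]^d$. For each bracket, let

$$g(x)=\operatorname{dist}\big(A(x),[A^-(x),A^+(x)]\big)^p\in[0,2^p].$$

Every $B$ in the bracket satisfies $g\le|B-A|^p\le g+C|A^+-A^-|$.

With $\lambda=2^{-p-1}$ we have $e^{-2\lambda g}\le1-\lambda g$, and so

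$$\mathbb E\exp\Big(\lambda N\Big(\int g-2P_Ng\Big)\Big)\le1 .$$

Summing over the brackets and applying Jensen's inequality,

$$\mathbb E\max_g\Big(\int g-2P_Ng\Big)\le C\delta^{-d}/N=C\delta .$$

Apply this to a bracket containing $\widetilde A$. By (9) and the independence of the $U_i$ from $\widehat A$,

$$\mathbb E\|\widetilde A-A\|_p^p\le2^{p+1}\,\mathbb E\|\widehat A-A\|_p^p+Cn^{-2/(d+1)}.$$

The last term is at most a constant times the rate in Corollary 1, for every $p$. The bounds on the density of $P$ transfer the estimate to $L^p(P)$. ∎
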